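\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bbe}{\mathbb E}
\newcommand{\G}{{\cal G}}
\newcommand{\U}{\widehat{\cal U}}

\begin{document}

\title{Optimal Sensing of Congested Spectrum Bands\\ with a Limited Number of Exploration Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary user has to find $T$ idle channels (spectrum holes) in a wide band where holes are rare. It has a hard sampling budget and may revise its sampling plan $K$ times. Tajer, Castro and Wang computed the error probability of one procedure of this kind. We characterize the optimum over all of them. For every fixed $K\geq1$ we determine the order of the least budget that achieves error probability $\delta$, where $T$, $\delta$, the density of the holes and the power of the active users may all vary with the number of channels. Outside explicit critical ranges we also determine the leading constant. The budget is a sum of three terms, which pay for screening the band, hedging against bad candidates, and confirming the output. When the number of holes and the power grow polynomially, the earlier polynomial error probability becomes stretched-exponential. In that regime a bounded number of cycles, which we identify, attains the error exponent of a user who knows the state of every channel. Reliable detection is possible even when the power tends to zero, and we give the limiting error probability at the threshold.
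\end{abstract}

\section{Introduction}

\subsection{Background}
A cognitive radio can transmit only after it has located channels that the licensed users have left idle. In a congested band this search is expensive, since nearly every measurement falls on an occupied channel. Feedback lowers the expense by directing later measurements to the channels that looked idle earlier. Each use of feedback, however, requires the radio to stop, process its data and prepare a new plan. Both the number of measurements and the number of revisions of the plan are therefore limited.

Tajer, Castro and Wang \cite{TCW} studied this problem for $n$ channels, each a hole with probability $\epsilon$, and active users of power at least $\gamma$. Their procedure runs $K$ exploration cycles, each discarding about half of the occupied channels, and then takes $M_{K+1}$ samples of each survivor. For fixed $T$, $\epsilon\to0$, $n\epsilon\to\infty$ and $\gamma\to\infty$, their main theorem gives the asymptotic error probability
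\begin{equation}\label{eq:old}
1-\Big(1+\big[(1+\gamma)^{M_{K+1}}2^K\epsilon\big]^{-1}\Big)^{-T}.
\end{equation}
A budget of $Mn$ samples allows $M_{K+1}$ to be about $2^K(M-2)+2$. For fixed $K$ and $M$, the expression \eqref{eq:old} vanishes only if $\gamma$ grows at least as a power of $1/\epsilon$. We ask what the best procedure can achieve with the same resources.

\subsection{Related Works}
The earlier work falls into three groups. The first analyzes particular multistage designs. It includes distilled sensing \cite{HCN} and the procedure of \cite{TCW}. Tajer and Poor \cite{TP} impose hard limits on the samples and on the refinements, as we do. They optimize over procedures that sample all survivors equally and discard a fixed fraction in each refinement, and they describe the unrestricted design problem as open.

The second group places no limit on feedback and seeks a single good sequence. Sequential rules that minimize the expected number of samples appear in \cite{Lai,CK}. Malloy, Tang and Nowak \cite{MTN} determine that number within a constant factor, and show that a fixed sample size per sequence costs an extra factor $\log(1/\epsilon)$. Under a hard budget $B$, Grossman and Moshkovitz \cite{GM} obtain an error exponent linear in $B$ when a constant fraction of coins are good and the others are separated from them by a gap. For a fraction $\epsilon$ and a gap $\Delta$, de Heide \emph{et al.} \cite{dH} attain an exponent of order $B\epsilon\Delta^2/\log B$ in order $\log B$ rounds, and prove that order $B\epsilon\Delta^2$ cannot be exceeded. Gong and Sellke \cite{GS} find the sharp exponent for reservoirs without a gap. They stress that high confidence requires both examining many arms and sampling one arm many times. The same tension produces the second term of our formula.

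The third group limits the number of rounds. Agarwal \emph{et al.} \cite{AAAK} show that finding the $k$ most biased coins in $r$ rounds costs an $r$-fold iterated logarithm per coin, up to factors depending on $r$; see also \cite{Jin,PY}. We borrow from \cite{AAAK} the ideas of shrinking the candidate list at a tower rate and of proving a converse by removing one round at a time. These works concern the best items of a given collection and determine orders of growth. In our problem any $T$ holes are acceptable, which changes the dependence on the error probability.

\subsection{Contribution}
Let $N$ be the number of channels that a noiseless sensor must inspect to meet $T$ holes with probability $1-\delta$. Let $D$ be the Kullback--Leibler divergence of a hole from the weakest occupied channel, and let $r=K+1$. For $K\geq1$ and bounded $\gamma$, we prove that the least budget is\footnote{We write $u\doteq v$ if $u/v\to1$, and $u\asymp v$ if $u=O(v)$ and $v=O(u)$. Logarithms are natural, $\log^{(j)}$ is the $j$-fold iterate, and $\log^+=\max\{\log,0\}$.}
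\begin{equation}\label{eq:intro}
B_K\doteq\frac1D\left[N\Lambda_r+\frac{r}{((r+1)!)^{1/r}}\,N^{1/r}\log\frac1\delta+T\log\frac T\delta\right].
\end{equation}
Here $\Lambda_r$ is an explicit nested logarithm, with $\Lambda_r\doteq\log^{(r)}N$ for fixed $\delta$. The converse allows unequal sampling, randomization, data-dependent round lengths and returns to discarded channels. Theorem~\ref{thm:main} also covers unbounded $\gamma$. For fixed $T$ and budget $Mn$, it improves on \cite{TCW} in three ways.
\begin{enumerate}
\item The optimal error probability is, up to $o(1)$, the probability that a Poisson variable of mean $Mn\epsilon D/\log^{(K+1)}(1/\epsilon)$ is less than $T$. If $\epsilon=n^{\alpha-1}$, the power may decay almost as fast as $n^{-\alpha/2}$.
\item If $\epsilon=n^{\alpha-1}$ and $\gamma=n^\beta$, the error exponent in \eqref{eq:old} is $O(\log n)$. The optimal exponent grows as a power of $n$, and we compute its constant.
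\item In the same regime, $\lceil1/(1-\alpha)\rceil$ cycles give the error probability $e^{-(1+o(1))n\epsilon}$. No amount of sampling or feedback gives a better exponent.
\end{enumerate}
Two critical ranges remain in which we may obtain only the order of $B_K$. One is $T\asymp N^{1/r}$, which is an exception to \eqref{eq:intro}. The other consists of some cases with $\gamma\to\infty$ in which the bracket in \eqref{eq:intro} has order $ND$. Our procedures are tuned using $\epsilon$, whereas that of \cite{TCW} is not.

Section~\ref{sec:model} states the problem. Sections~\ref{sec:NA} and~\ref{sec:A} treat non-adaptive and adaptive sensing. Section~\ref{sec:ex} gives examples and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{System Model and Problem Statement}\label{sec:model}

\subsection{System Setup}
We use the model of \cite{TCW}. Each of $n$ channels is a hole with probability $\epsilon$, independently of the others, and ${\cal H}_0$ denotes the set of holes. Given ${\cal H}_0$, all samples are independent. A sample of channel $i$ is ${\cal N}_{\mathbb C}(0,1)$ if $i\in{\cal H}_0$ and ${\cal N}_{\mathbb C}(0,1+p_i)$ otherwise. The powers $p_i$ are unknown constants with $p_i\geq\gamma>0$. Put
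\[
g=\frac{\gamma}{1+\gamma},\qquad D=\log(1+\gamma)-g=\sum_{k\geq2}\frac{g^k}{k}.
\]
The energy of a sample is exponential with mean $1$ or $1+p_i$. The \emph{score} of $m$ samples with energies $Y_1,\dots,Y_m$ is
\[
S=m\log(1+\gamma)-g\sum_{j=1}^mY_j.
\]
This is the log-likelihood ratio of a hole against an occupied channel of power $\gamma$. For a hole, $\bbe S=mD$ and $\bbe e^{-S}=1$. Always $S\leq m(D+1)$.

\subsection{Sensing Goal}
A procedure with $K$ exploration cycles has $r=K+1$ rounds, the last being the detection phase. Before each round it chooses how many samples to take from each channel. The choice may depend on all earlier samples and on an independent random seed. The procedure has budget $B$ if it never takes more than $B$ samples in total. It outputs a set $\U$ of $T$ channels, and its error probability is $\sup_{p_i\geq\gamma}P(\U\not\subseteq{\cal H}_0)$.

Let $B_K$ be the least budget of such a procedure with error probability at most $\delta$, and put $E=\log(1/\delta)$. The integer $K$ is fixed. The parameters $\epsilon,\gamma,T,\delta$ may depend on $n$, and we assume throughout that
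\[
\epsilon\to0\qquad\text{and}\qquad\limsup\delta<1.
\]
Our benchmark is the noiseless search length
\[
N=\min\{m:\ P({\rm Binomial}(m,\epsilon)<T)\leq\delta\}.
\]
No procedure reaches error probability $\delta$ if $n<N$. Define
\begin{gather}
\Lambda_1=\log N,\qquad\Lambda_j=\log\big(E\epsilon^{j-2}+\Lambda_{j-1}\big)\quad(j\geq2),\label{eq:Lambda}\\
\kappa_r=\frac r{((r+1)!)^{1/r}},\qquad C_r=N\Lambda_r+\kappa_rEN^{1/r}+T\log\frac T\delta.\label{eq:C}
\end{gather}
When $r$ is understood we write $\Lambda=\Lambda_r$, $C=C_r$ and $G=C/N$. Asymptotic inequalities are asserted for all large $n$. The constant in $O(\eta)$ never depends on the slack parameter $\eta$, but other implied constants may.

\section{Non-Adaptive Spectrum Detection}\label{sec:NA}

The case $K=0$ provides a baseline and introduces the test used in all our procedures.

\subsection{Non-Adaptive Sensing Procedure}
Fix $\eta\in(0,1/2]$. To \emph{test a channel at level} $x>0$, take
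\[
m(x)=\left\lceil\frac x{(1-\eta)D}\right\rceil
\]
new samples. The channel \emph{passes} if their score is at least $x$.

The baseline of \cite{TCW} samples all $n$ channels equally. Two changes improve it. First, only about $N$ channels need to be tested. If $T$ is fixed and $E=o(\log N)$, a common level near $\log N$ is then optimal. Second, for larger $E$ the levels should be unequal. Suppose that we output the first $T$ channels that pass. Channel $i$ is needed only if fewer than $T$ earlier channels pass, which has probability about $e^{-Ei/N}$. Its level can therefore be lowered to about $\log(1/\epsilon)+E(1-i/N)$. These two designs are the case $r=1$ of the procedures in Section~\ref{sec:proc}.

\subsection{Asymptotic Performance}
The first lemma bounds the errors of one test, uniformly in $\gamma$.

\begin{lemma}\label{lem:test}
In a test at level $x$, an occupied channel passes with probability at most $e^{-x}$, and a hole fails with probability at most $e^{-\eta^2x/4}$.
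\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:test}.\end{IEEEproof}

The second lemma collects the properties of the benchmark.

\begin{lemma}\label{lem:N}
(i) $N\epsilon\asymp T+E$. Moreover, $N\epsilon\doteq E$ if $T=o(E)$, and $N\epsilon\doteq T$ if $E=o(T)$.

(ii) Let $H$ be a sum of independent Bernoulli variables with parameters at most $\epsilon$. Let $T'\doteq T$ be an integer and fix $\eta>0$. The ratio $-E^{-1}\log P(H<T')$ has lower limit greater than $1$ if $\bbe H\geq(1+\eta)N\epsilon$, and upper limit less than $1$ if $\bbe H\leq(1-\eta)N\epsilon$.

(iii) $B_K\geq N-T$ for every $K$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:N}.\end{IEEEproof}

By (i), $N\to\infty$ and $T+E=o(N)$. Hence $\log^{(j)}N\leq\Lambda_j\leq\log N$ for each fixed $j$, and $G\geq\Lambda\to\infty$. We use these facts without further comment.

\begin{theorem}[Non-Adaptive Budget]\label{thm:NA}
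If $T$ is fixed and $\liminf n/N>1$, then $C_1\doteq N(\log N+E/2)$ and
\[
(1-o(1))\max\{N,C_1/D\}\leq B_0\leq(1+o(1))(N+C_1/D).
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

\section{Adaptive Spectrum Detection}\label{sec:A}

\subsection{Adaptive Sensing Procedures}\label{sec:proc}
We use one of two procedures, according to whether the middle term of \eqref{eq:C} is negligible.

When it is negligible we use the \emph{elimination procedure}. Put $Q=\eta^2C$ and $h=E/Q$, and define levels backwards by
\begin{equation}\label{eq:levels}
x_{r+1}=Q,\qquad x_k=\max\{\eta G,\ \log x_{k+1}+hx_{k+1}\}\quad(k=r,\dots,1).
\end{equation}
Let $J_k=\lceil Q/x_k\rceil$ for $2\leq k\leq r+1$. This is the allowance for occupied channels in the $k$th list. The list sizes are
\[
N_1=\lceil(1+\eta)N\rceil,\qquad N_k=T+2J_k\quad(2\leq k\leq r),\qquad N_{r+1}=T.
\]
The procedure runs as follows.
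\begin{enumerate}
\item Let $\G_1=\{1,\dots,N_1\}$.
\item For $k=1,\dots,r$, test each member of $\G_k$ at level $x_k$. Let $\G_{k+1}$ consist of the first $N_{k+1}$ channels that pass, or of all that pass if there are fewer.
\item Output $\G_{r+1}$, completed arbitrarily if it has fewer than $T$ members.
\end{enumerate}

Otherwise we use the \emph{graded procedure}. It divides its candidates into $L$ equal groups and tests group $j$ at a level that grows as $(j/L)^r$, up to a common offset. It keeps a short list from the highest group in which enough channels pass. Group $j$ is used with probability at most $e^{-E(1-j/L)}$, so the remaining $r-1$ rounds need only reach the exponent $Ej/L$. The power $r$ is chosen so that this continuation has the same leading cost for every $j$. The exact parameters are in Appendix~\ref{app:graded}.

\subsection{Asymptotic Performance}
The next two lemmas give the guarantees of these procedures.

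\begin{lemma}\label{lem:elim}
If $n\geq N_1$, the elimination procedure has error probability at most $\delta$ and budget at most
\[
N_1m(x_1)+\frac TD\log\frac T\delta+O(\eta)\Big(N+\frac CD\Big).
\]
Its first level satisfies $x_1=O(G)$. If $EN^{1/r}=o(C)$, then $x_1\leq\max\{\eta G,\Lambda+o(G)\}$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:elim}.\end{IEEEproof}

Since the graded procedure calls itself on purified lists, we state its guarantee for a general prior. Put
\[
\Pi_r(a,E)=\kappa_r(Ea^{r-1})^{1/r}.
\]

\begin{lemma}\label{lem:graded}
Fix $r\geq1$ and $\zeta\in(0,1]$. Let $a,E,T,\gamma$ vary so that $\Pi_r(a,E)/(1+a)\to\infty$ and $T=o(\min\{E,(E/a)^{1/r}\})$. Then there is an $r$-round procedure with budget at most
\[
(1+\zeta)\frac Ea\left(1+\frac{\log^+(1/a)+\Pi_r(a,E)}D\right)
\]
that has the following property. Given any list of at least $(1+\zeta)E/a$ independent channels, each occupied with probability at most $e^{-a}$ and with powers at least $\gamma$, it outputs $T$ holes with probability at least $1-e^{-E}$.
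\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:graded}.\end{IEEEproof}

For the converse, an \emph{$a$-ensemble} is a finite collection of independent channels, each occupied with a known probability of at least $e^{-a}$, in which all powers equal $\gamma$. Let $V_r^t(a,c)$ be the supremum of $-\log P({\rm error})$ over all $a$-ensembles and all $r$-round procedures with budget $c/D$ that output $t$ channels. It is nondecreasing in $a$ and $c$. By fixing the seed we may restrict the supremum to deterministic procedures. Define
\[
a[x]=\log\big(1+(e^a-1)e^x\big),\qquad x\geq0.
\]
Then $(a[x])[y]=a[x+y]$ and $a[x]\leq\min\{ae^x,a+x\}$. Let $\phi_m(x)$ be the probability that the score of $m$ samples of a hole exceeds $x$. For a deterministic procedure, let $m_i$ be the number of first-round samples of channel $i$, and put $b=D\sum_im_i$. The following lemma removes the first round.

\begin{lemma}\label{lem:round}
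Consider a deterministic $r$-round procedure with budget $c/D$ that outputs $t$ channels of an $a$-ensemble. Let $H(x)$ count the holes whose first-round score exceeds $x\geq0$, and put $\mu(x)=a\sum_i\phi_{m_i}(x)$. For integers $0\leq j<t$,
\begin{align}
P({\rm error})&\geq P(H(x)\leq j)\exp\big(-V_{r-1}^{t-j}(a[x],c-b)\big),\label{eq:red}\\
P(H(x)\leq j)&\geq\max\Big\{e^{-\mu(x)},\ 1-\frac{\mu(x)}{j+1}\Big\},\label{eq:few}\\
\int_1^\infty\mu(x)\,dx&\leq ab.\label{eq:area}
\end{align}
In particular, $\mu(x)\leq ab/(x-1)$ for $x>1$. Also $V_0^t(a,c)\leq\log(1+(e^a-1)/t)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:round}.\end{IEEEproof}

Each term of \eqref{eq:C} has its own lower bound.

\begin{lemma}\label{lem:lower}
Let all $p_i=\gamma$. Suppose that a deterministic $r$-round procedure with budget $c/D$, where $c\to\infty$, outputs $T$ holes with probability at least $1-\delta$.

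(i) If $c=O(N\Lambda)$, then $\sum_i\phi_{m_i}((1-\eta)\Lambda)\geq(1-o(1))N$ for each fixed $\eta\in(0,1)$, and $b\geq(1-o(1))N\Lambda$.

(ii) If $\log(1/\epsilon)=O(\Pi_r(\epsilon,E))$, then $c\geq(1-o(1))\frac E\epsilon\big(\log\frac1\epsilon+\Pi_r(\epsilon,E)\big)$.

(iii) $c-b\geq T\log(T/\delta)-O(T)-o(c)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

Part (i) concerns the first round and part (iii) the later rounds, so these two bounds can be added. We now state the main result.

\begin{theorem}[Optimal Adaptive Tradeoff]\label{thm:main}
Fix $K\geq1$, put $r=K+1$, and suppose that $\liminf n/N>1$.

(a) $B_K\asymp N+C_r/D$.

(b) If $E\min\{T,N^{1/r}\}=o(C_r)$, then
\[
(1-o(1))\max\{N,C_r/D\}\leq B_K\leq(1+o(1))(N+C_r/D).
\]
In particular, $B_K\doteq C_r/D$ if also $D=o(C_r/N)$, as holds whenever $\gamma$ is bounded.

(c) If $C_r\doteq N\Lambda_r$ and $\Lambda_r/D\to\lambda\in(0,\infty)\setminus\mathbb N$, then $B_K\doteq\lceil\lambda\rceil N$.

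\noindent The lower bounds hold without the assumption on $n$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

The condition in (b) holds if $T/N^{1/r}$ tends to zero or to infinity. Thus it holds for every fixed $T$.

To compare with \eqref{eq:old}, fix $T$ and $M\geq1$. Let $P_K(n)$ be the infimum of the error probability over procedures with $K$ cycles and budget $Mn$.

\begin{corollary}[Optimal Power Scaling]\label{cor:power}
If $n\epsilon\to\infty$, then for every $K\geq0$ and every sequence $\gamma$,
\[
P_K(n)=e^{-\mu_n}\sum_{k=0}^{T-1}\frac{\mu_n^k}{k!}+o(1),\qquad\mu_n=\frac{Mn\epsilon D}{\log^{(K+1)}(1/\epsilon)}.
\]
Hence $P_K(n)\to0$ if and only if $\mu_n\to\infty$. For $\epsilon=n^{\alpha-1}$ with $0<\alpha<1$, this condition is $\gamma^2n^\alpha/\log^{(K+1)}n\to\infty$.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:cor}.\end{IEEEproof}

\subsection{Optimal Number of Exploration Cycles}
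Let $\epsilon=n^{\alpha-1}$ with $0<\alpha<1$, and define
\[
K_\alpha=\Big\lceil\frac1{1-\alpha}\Big\rceil-1\geq1,\qquad\rho=1-K_\alpha(1-\alpha)>0.
\]
Each of the first $K_\alpha$ cycles raises the power of $n$ in the error exponent. Later cycles change the exponent by at most a logarithmic factor.

\begin{theorem}[Error Exponents]\label{thm:exp}
Fix $T$, $M\geq1$ and $K\geq0$, and put ${\cal E}_K=-\log P_K(n)$. Let $\gamma$ be constant or equal to $n^\beta$ with $\beta>0$.

(a) If $K<K_\alpha$, then
\[
{\cal E}_K\doteq\left[(K+2)!\;\epsilon\left(\frac{MnD}{K+1}\right)^{K+1}\right]^{1/(K+2)}.
\]

(b) If $K\geq K_\alpha$ and $\gamma$ is constant, then ${\cal E}_K\doteq Mn\epsilon D/\log^{(K+1-K_\alpha)}(n^\rho)$.

(c) Let $\gamma=n^\beta$. If $K>K_\alpha$, then ${\cal E}_K\doteq n\epsilon$. If $K=K_\alpha$ and $\rho/\beta\notin\mathbb N$, then ${\cal E}_K\doteq n\epsilon\min\{1,M/\lceil\rho/\beta\rceil\}$.
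\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:cor}.\end{IEEEproof}

The band contains no hole with probability $(1-\epsilon)^n$, so no procedure of any kind has an exponent above $(1+o(1))n\epsilon$. For $\gamma=n^\beta$ with $\rho/\beta\notin\mathbb N$, the least number of cycles that attains this limit is $K_\alpha$ if $\lceil\rho/\beta\rceil\leq M$, and $K_\alpha+1$ otherwise. The number recommended in \cite[Theorem 4]{TCW} for the halving procedure grows as $\log\log(1/\epsilon)$.

\section{Examples}\label{sec:ex}
The comparisons in this section are asymptotic. First take the parameters simulated in \cite{TCW}, namely $\epsilon=n^{-2/3}$, $\gamma=n^{1/5}$, $M=5$ and $T=2$. Then $K_\alpha=1$ and $\lceil\rho/\beta\rceil=2$. The leading terms of $-\log P({\rm error})$ are as follows.
\begin{center}
\begin{tabular}{c|c|c}
$K$&Formula \eqref{eq:old}&Optimum\\\hline
$0$&$(1/3)\log n$&$n^{1/6}\sqrt{2\log n}$\\
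$1$&$(14/15)\log n$&$n^{1/3}$\\
$4$&$(28/3)\log n$&$n^{1/3}$
\end{tabular}
\end{center}
A single cycle reaches the best possible exponent, and it would still do so with $M=2$.

Next let $K=1$ and let $\gamma$ be constant. Then
\[
C_2=N\log(E+\log N)+E\sqrt{2N/3}+T\log(T/\delta).
\]
Each term can dominate. For $\epsilon=n^{-1/4}$, the first does when $(T,E)=(1,n^{1/8})$, the second when $(T,E)=(1,n^{1/2})$, and the third when $T\doteq E=n^{1/2}$.

Finally, fix $K\geq1$, $\gamma$, $\delta$ and $\tau>0$. Let $\epsilon=n^{\alpha-1}$ and $T\doteq\tau n\epsilon/\log^{(K+1)}n$. Then $N\doteq T/\epsilon$ and $C_r\doteq N\Lambda_r\doteq\tau n$. By Theorem~\ref{thm:main}(b), the largest number of holes that can be found with budget $Mn$ is asymptotic to $MDn\epsilon/\log^{(K+1)}n$.

\section{Conclusions}\label{sec:con}
We have determined the sampling budget needed to find several rare spectrum holes with a fixed number of exploration cycles. The optimal procedures inspect about as many channels as a noiseless sensor would. They shrink their lists much faster than by halving, and at high reliability they sample their candidates unequally. The leading constant remains open in the critical ranges not settled by Theorem~\ref{thm:main}(b) and (c). We have not treated a number of cycles that grows with $n$.

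\appendices

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}
Write $m=m(x)$. For an occupied channel, $\bbe e^S=[(1+\gamma)/(1+g(1+p_i))]^m\leq1$, and Markov's inequality gives the first claim. For a hole, $mD-S=g\sum_j(Y_j-1)$, and for $0\leq u\leq1$,
\[
\log\bbe e^{ug(Y_j-1)}=\sum_{k\geq2}\frac{(ug)^k}k\leq u^2D.
\]
Failure implies $mD-S>\eta mD$. The Chernoff bound with $u=\eta/2$ bounds its probability by $e^{-\eta^2mD/4}\leq e^{-\eta^2x/4}$.

\section{Proof of Lemma~\ref{lem:N}}\label{app:N}
Put $U=T+E$. For (i) and (ii) it suffices to argue along subsequences. We exhibit a constant $m^*\in(0,\infty)$ such that, if $\bbe H/U\to m$, the ratio in (ii) has lower limit above $1$ for $m>m^*$ and upper limit below $1$ for $m<m^*$. By adding or deleting summands we may assume $0<m<\infty$. Applying this to binomial variables gives $N\epsilon/U\to m^*$, and then (ii) follows.

If $U$ is bounded, we may assume that $T'=T$ is constant and that $E$ has a positive limit. Then $H$ has a Poisson limit. The probability that a Poisson variable is less than $T$ decreases continuously and strictly from $1$ to $0$ as its mean increases. This gives $m^*$.

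Otherwise we may assume $U\to\infty$ and $T/U\to\tau\in[0,1]$. Since $\epsilon\to0$, we have $U^{-1}\log\bbe e^{uH}\to m(e^u-1)$ for every real $u$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $H/U$ satisfies a large deviation principle with speed $U$ and rate $y\log(y/m)-y+m$, $y\geq0$. Hence
\[
-U^{-1}\log P(H<T')\to I(m)=\begin{cases}m-\tau-\tau\log(m/\tau),&m>\tau,\\0,&m\leq\tau.\end{cases}
\]
For $\tau=0$ this reads $I(m)=m$, and the lower bound on the probability comes from $P(H=0)=e^{-(1+o(1))\bbe H}$. For $m<\tau$, Chebyshev's inequality gives $P(H<T')\to1$. The function $I$ increases continuously and strictly from $0$ to $\infty$ on $[\tau,\infty)$. Since $E/U\to1-\tau$ and $\liminf E>0$, the solution $m^*\geq\tau$ of $I(m^*)=1-\tau$ has the required property. It equals $1$ when $\tau\in\{0,1\}$, which completes (i).

For (iii), list the channels in the order in which they are first sampled, and append the unsampled members of the output. Each new channel is chosen independently of its state, so the states are successive independent draws from the prior. The list has at most $B+T$ members. The error probability is therefore at least $P({\rm Binomial}(B+T,\epsilon)<T)$.

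\section{Proof of Lemma~\ref{lem:elim}}\label{app:elim}
Lemma~\ref{lem:N} gives $h=O(\epsilon/G)$. Thus $h\leq\epsilon$ and $\eta G\leq x_1\leq\dots\leq x_{r+1}=Q$. Put $J_1=N_1$. Then $J_k=o(Q)$ for all $k$, and $J_{r+1}=1$.

\emph{Error probability.} Generate in advance the outcome of each of the $r$ tests on each channel. The list $\G_k$ depends only on the tests before round $k$. Consider three events.

(a) For some $k\leq r$, the list $\G_k$ contains at most $J_k$ occupied channels, and at least $J_{k+1}$ of them pass test $k$. By \eqref{eq:levels} and $x_{k+1}J_{k+1}\geq Q$, the probability for a given $k$ is at most
\[
\left(\frac{eJ_ke^{-x_k}}{J_{k+1}}\right)^{J_{k+1}}\leq\left(\frac{eJ_k}Q\right)^{J_{k+1}}e^{-hQ}=o(\delta).
\]

(b) Fewer than $T$ holes of $\G_1$ pass all $r$ tests. The number that do is binomial, with mean at least $(1+\eta/2)N\epsilon$ by Lemma~\ref{lem:test}. By Lemma~\ref{lem:N}(ii), the probability is at most $\delta^{1+\eta'}$ for some fixed $\eta'>0$.

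(c) For some $2\leq k\leq r$, at least $J_k$ holes of $\G_k$ each fail one of the tests $k,\dots,r$. Since $T+E=o(Q)$, the probability for a given $k$ is at most
\[
2^{T+2J_k}\big(re^{-\eta^2x_k/4}\big)^{J_k}\leq e^{T-\eta^2Q/5}=o(\delta).
\]

As $\limsup\delta<1$, the three probabilities add to at most $\delta$. Suppose that none of the events occurs. By induction, $\G_k$ has fewer than $J_k$ occupied members for $2\leq k\leq r+1$. In particular, $\G_{r+1}$ contains only holes. If $|\G_{r+1}|<T$, let $k\leq r$ be the last index with $|\G_k|=N_k$. No later list was truncated, so $\G_{r+1}$ contains every member of $\G_k$ that passes tests $k,\dots,r$. If $k=1$, there are at least $T$ such members. If $k\geq2$, then $\G_k$ has more than $T+J_k$ holes, of which fewer than $J_k$ fail. Both cases contradict $|\G_{r+1}|<T$.

\emph{Cost of rounds $2,\dots,r$.} In these rounds $N_k\leq T+2\eta N+2=O(\eta)N$ and $J_kx_k\leq2Q$. Hence
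\[
N_km(x_k)\leq O(\eta)N+\frac{Tx_k+4Q}{(1-\eta)D}.
\]
We have $x_r\leq\eta G+E+\log C$, and $x_k\leq\eta G+o(x_r)$ for $k<r$. Also $TG=o(C)$ and $T\log(C/T)=o(C)$. Thus $\sum_{k=2}^rTx_k\leq T\log(T/\delta)+o(C)$, which gives the stated budget.

\emph{The first level.} We show by induction on $j=1,\dots,r$ that
\begin{equation}\label{eq:claim}
x_{r+1-j}\leq\max\big\{\eta G,\ \Lambda_j+O(\log G+Eh^{j-1})\big\}.
\end{equation}
The case $j=1$ follows from $Q\leq NG$. Assume \eqref{eq:claim} for $j$, and put $y=x_{r+1-j}$. Since $h\leq\epsilon$, definition \eqref{eq:Lambda} gives $y=O(Ge^{\Lambda_{j+1}})$. Therefore $\log y\leq\Lambda_{j+1}+O(\log G)$. Furthermore $hG\to0$, and
\[
\Lambda_j\leq\log Q=\log(Eh^j)+(j+1)\log(1/h)\leq Eh^j+(j+1)/h.
\]
Hence $hy=O(1+Eh^j)$, which completes the induction. Finally,
\[
Eh^{r-1}=O\big(G\,(EN^{1/r}/C)^r\big).
\]
This is always $O(G)$, and it is $o(G)$ if $EN^{1/r}=o(C)$.

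\section{Proof of Lemma~\ref{lem:graded}}\label{app:graded}
We use induction on $r$, treating the base case and the step together. Fix a small $\eta$ and put
\[
\Pi=\Pi_r(a,E),\quad\ell=\log^+(1/a),\quad L=\lceil1/\eta\rceil,\quad w=\frac{r+1}r\Pi,\quad E_j=\frac jLE,\quad a_j=\Big(\frac jL\Big)^rw.
\]
The hypotheses imply $1+a=o(E)$ and $1+a=o(a_1)$. Form $L$ disjoint groups, each of $n'=\lceil E/((1-\eta)^2La)\rceil$ channels. Test group $j$ at level $\ell+a_j+2$. Put $t=T$ if $r=1$, and $t=\lceil2E/a_1\rceil$ otherwise. In both cases $t(1+a)=o(E)$.

Select the highest group $j$ in which at least $t$ channels pass, and keep the first $t$ of these. If no group qualifies, output arbitrary channels. If $r=1$, output the retained channels. Otherwise apply to them the $(r-1)$-round procedure with parameters $a_j,E_j$ and $\zeta=\eta$. The induction hypothesis applies because $a_j\to\infty$, $(E_j/a_j)^{1/(r-1)}\asymp(E/a)^{1/r}$ and $t\geq2E_j/a_j$.

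\emph{Error probability.} Put $z=\eta e^{-a}/2$. Since $1+a=o(a_1)$, Lemma~\ref{lem:test} shows that a hole fails with probability at most $z$. If $\xi$ indicates that a given channel passes, then
\[
\bbe z^\xi\leq e^{-a}+2z(1-e^{-a})\leq e^{-a}(1+\eta a)\leq e^{-(1-\eta)a}.
\]
Thus a group fails to qualify with probability at most $z^{-t}e^{-(1-\eta)an'}\leq e^{-E/L}$, where we used $t\log(1/z)=o(E)$. The groups are independent. Group $j$ is therefore selected with probability at most $e^{-(E-E_j)}$, and none is selected with probability at most $e^{-E}$.

Given which channels passed, the states remain independent. Since $1-e^{-a}\geq e^{-\ell}/2$, a passing member of group $j$ is occupied with conditional probability at most
\[
\frac{e^{-\ell-a_j-2}}{(1-e^{-a})(1-z)}\leq e^{-a_j}.
\]
For $r\geq2$, the conditional error probability is at most $e^{-E_j}$ by induction. For $r=1$ we have $a_j=E_j$, so it is at most $Te^{-E_j}$. The total error probability is at most $(LT+1)e^{-E}$.

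\emph{Cost.} Since $L^{-1}\sum_j(j/L)^r\leq1/(r+1)+\eta$, the first round uses at most
\[
(1+O(\eta))\frac Ea\Big(1+\frac{\ell+\Pi/r}D\Big)
\]
samples. For $r\geq2$, the identity $\Pi^r=r^rEa^{r-1}/(r+1)!$ gives, for every $j$,
\[
\frac{E_j}{a_j}\Pi_{r-1}(a_j,E_j)=\kappa_{r-1}\Big(\frac{E^r}w\Big)^{1/(r-1)}=\frac{r-1}r\cdot\frac Ea\,\Pi.
\]
Also $E_j/a_j=o(E/a)$ and $\log^+(1/a_j)=0$. The total budget is thus at most $(1+O(\eta))(E/a)(1+(\ell+\Pi)/D)$, and $(1+O(\eta))E/a$ channels are used.

To finish, run the construction with $(1+\eta)E$ in place of $E$. This absorbs the factor $LT+1=e^{o(E)}$. Then choose $\eta$ small in terms of $r$ and $\zeta$.

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
Condition on the first-round samples and on the states of all channels whose score exceeds $x$. The remaining states are independent. By Bayes' rule, each of these channels has odds at most $(e^a-1)e^x$ of being a hole. After the $H(x)$ revealed holes are removed, we are therefore left with an $a[x]$-ensemble.

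If $H(x)\leq j$, at least $t-j$ members of the output lie in this ensemble. Keep the first $t-j$ of them, and simulate any further samples of the removed holes by internal randomness. This defines an $(r-1)$-round procedure with budget $(c-b)/D$. Whenever it errs, so does the original procedure. This proves \eqref{eq:red}.

Let $\pi_i\leq1-e^{-a}$ be the prior probability that channel $i$ is a hole. Bernoulli's inequality gives $1-\pi_i\phi\geq(1-\pi_i)^\phi\geq e^{-a\phi}$ for $\phi\in[0,1]$. Hence $P(H(x)=0)\geq e^{-\mu(x)}$. Markov's inequality and $\bbe H(x)\leq\mu(x)$ give the other half of \eqref{eq:few}.

For the score $S$ of $m$ samples of a hole,
\[
\int_1^\infty\phi_m(x)\,dx=\bbe(S-1)_+\leq\bbe(S-1+e^{-S})=mD.
\]
Summing proves \eqref{eq:area}. The pointwise bound follows because $\mu$ is nonincreasing. Finally, with $v=e^a-1$, a procedure without samples errs with probability at least $1-(1+1/v)^{-t}\geq t/(t+v)$.

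\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\subsection{Screening}
The band is an $a$-ensemble with $a=-\log(1-\epsilon)\leq2\epsilon$. Define
\[
s_1=(1-\eta)\Lambda,\qquad s_{k+1}=\Lambda^2\min\{e^{s_k},s_k/\epsilon\},\qquad a_k=a[s_k].
\]
Then $s_{k+1}\geq\Lambda^2s_k$ and $a_k\leq2\epsilon s_{k+1}/\Lambda^2$. We first show that
\begin{equation}\label{eq:sr}
s_r\leq(1-\eta)\log N+o(E).
\end{equation}
For $r=1$ this is immediate. For $r\geq2$ we prove, by downward induction on $j=r,\dots,2$, that
\[
s_{r+2-j}\leq e^{\Lambda_j}\Lambda^{-3j}.
\]
The case $j=r$ holds because $s_2\leq\Lambda^2e^{(1-\eta)\Lambda}$. Assume the bound for some $j\geq3$, and write $s=s_{r+2-j}$ and $s'=s_{r+3-j}$. If $E\epsilon^{j-2}\geq\Lambda_{j-1}$, then
\[
s'\leq\Lambda^2s/\epsilon\leq2E\epsilon^{j-3}\Lambda^{2-3j}\leq e^{\Lambda_{j-1}}\Lambda^{-3(j-1)}.
\]
Otherwise $1\leq s\leq2\Lambda_{j-1}\Lambda^{-3j}$. Then $\Lambda^{3j}\leq2\Lambda_{j-1}$ and $s\leq\Lambda_{j-1}/2$, so
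\[
s'\Lambda^{3(j-1)}\leq\Lambda^{3j}e^s\leq2\Lambda_{j-1}e^{\Lambda_{j-1}/2}\leq e^{\Lambda_{j-1}}.
\]
At $j=2$ we obtain $s_r\leq(E+\log N)\Lambda^{-6}$, which implies \eqref{eq:sr}.

Fix $\theta\in(0,1)$, and put $t=\lceil\theta T\rceil$ and $j=\lfloor t/(2r)\rfloor$. For $1\leq k<r$, apply Lemma~\ref{lem:round} to an $a_k$-ensemble with $x=s_{k+1}-s_k$. Every procedure with budget $c/D$ satisfies
\[
\mu(x)\leq\frac{a_kc}{x-1}\leq\frac{4\epsilon c}{\Lambda^2}=o(T+E).
\]
If $T\leq E$, this is $o(E)$. If $T>E$, it is $o(j+1)$. Since $\liminf E>0$, in both cases \eqref{eq:few} gives $P(H(x)\leq j)\geq e^{-o(E)}$. Apply \eqref{eq:red} for $k=1,\dots,r-1$. As $t-(r-1)j\geq t/2$, we obtain
\[
V_{r-1}^t(a_1,c)\leq o(E)+\log\Big(1+\frac{2(e^a-1)e^{s_r}}t\Big).
\]
Now $N\epsilon=O(TE)$, so $(e^a-1)/t=O(E/N)$. By \eqref{eq:sr}, the logarithm is at most $\log(1+o(E)e^{o(E)})=o(E)$.

Next apply \eqref{eq:red} to the first round of the given procedure, with $x=s_1$ and $T-t$ in place of $j$. This yields
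\[
P\big(H(s_1)<T-t+1\big)\leq e^{-(1-o(1))E}.
\]
The bound holds for every fixed $\theta$, and hence along some sequence $\theta\to0$. Along that sequence $T-t+1\doteq T$. Lemma~\ref{lem:N}(ii) gives
\[
\epsilon\sum_i\phi_{m_i}(s_1)=\bbe H(s_1)\geq(1-o(1))N\epsilon.
\]
Finally, $b\geq(s_1-1)\sum_i\phi_{m_i}(s_1)$ by Lemma~\ref{lem:round}. Letting $\eta\to0$ completes (i).

\subsection{Hedging}
Keeping one member of the output cannot increase the error probability, so we may work with $V_r=V_r^1$. For now $a$ is arbitrary. Define
\[
W_0(a,c)=a,\qquad W_r(a,c)=\big[(r+1)!\,a\,(c/r)^r\big]^{1/(r+1)}.
\]
Given $c_0>0$, put $w=(r+1)ac_0/(rW_r(a,c_0))$. Substitution gives $W_{r-1}(w,(r-1)c_0/r)=W_r(a,c_0)$. For all $d\geq0$,
\begin{equation}\label{eq:tangent}
\int_0^wW_{r-1}(x,d)\,dx\leq a(d+c_0/r).
\end{equation}
Indeed, for $r=1$ the integral is $ac_0$. For $r\geq2$ it is $ac_0u^{(r-1)/r}$ with $u=rd/((r-1)c_0)$, and $u^{(r-1)/r}\leq1/r+(r-1)u/r$.

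We claim that for each $r\geq0$ and $\eta>0$ there is a constant $A_r$, independent of $\gamma$, such that
\begin{equation}\label{eq:power}
V_r(a,c)\leq(1+\eta)W_r(a,c)+A_ra\qquad(a\geq1,\ c\geq0).
\end{equation}
For $r=0$ this holds with $A_0=0$. Assume it for $r-1$. Consider a deterministic $r$-round procedure with budget $c/D$ and error probability at most $e^{-E'}$ on an $a$-ensemble, where $a>0$. Put $\ell=\log^+(1/a)$ and $s=a+2$. Checking $a\geq1$ and $a<1$ separately gives $a[1+\ell]\leq s$. Hence $a[x]\leq s+(x-1-\ell)_+$, and Lemma~\ref{lem:round} yields
\[
E'\leq\mu(x)+V_{r-1}\big(s+(x-1-\ell)_+,\,c-b\big).
\]
Integrate over $[1,1+\ell+w]$. Use \eqref{eq:area}, the induction hypothesis, subadditivity of $W_{r-1}$ in its first argument, and \eqref{eq:tangent} with $d=c-b$. The result is
\begin{equation}\label{eq:master}
(\ell+w)(E'-R)\leq(1+\eta)a(c+c_0/r),\qquad R=(1+\eta)W_{r-1}(s,c)+A_{r-1}(s+w).
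\end{equation}
If $a\geq1$ and $c>0$, take $c_0=c$. Then $\ell=0$, and \eqref{eq:master} reads $E'\leq(1+\eta)W_r(a,c)+R$. With $y=c/a$, we have $R=O(a(1+y^{(r-1)/r}))$ uniformly, while $W_r(a,c)$ is a constant multiple of $ay^{r/(r+1)}$. Since $(r-1)/r<r/(r+1)$, it follows that $R\leq\eta W_r(a,c)+A_ra$ for a suitable $A_r\geq1$. The case $c=0$ is trivial. As $\eta$ is arbitrary, \eqref{eq:power} is proved.

Now apply \eqref{eq:master} to the given procedure, with $E'=E$, $a=-\log(1-\epsilon)$ and $c_0=(E/a)\Pi_r(a,E)$. Then $W_r(a,c_0)=E$ and $w=(1+1/r)\Pi_r(a,E)\to\infty$. The bound in (ii) is $O(c_0)$, so we may assume $c=O(c_0)$. Then $W_{r-1}(s,c)=O(Ew^{-1/r})=o(E)$. Also $A_0=0$, and $s+w=o(E)$ if $r\geq2$. Thus $R=o(E)$, and
\[
(1-o(1))\big(\ell E+(1+1/r)ac_0\big)\leq(1+\eta)a(c+c_0/r).
\]
Letting $\eta\to0$ gives $c\geq(1-o(1))(\ell E/a+c_0)$. Since $a\doteq\epsilon$, this is (ii).

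\subsection{Confirmation}
Let $S_i$ be the score of all samples taken from channel $i$, and put $\Sigma=\sum_{i\in\U}e^{-S_i}$. The likelihood factors over the channels, so the posterior probability of success is
\[
\pi=\prod_{i\in\U}\Big(1+\frac{1-\epsilon}\epsilon e^{-S_i}\Big)^{-1}\leq\frac1{1+\Sigma}.
\]
Hence $\bbe[\Sigma\,\mathbf 1\{\U\subseteq{\cal H}_0\}]=\bbe[\Sigma\pi]\leq\bbe[1-\pi]\leq\delta$. By Markov's inequality, with probability at least $(1-\delta)/2$ the output is correct and $\Sigma\leq2\delta/(1-\delta)$. On this event Jensen's inequality gives $\sum_{i\in\U}S_i\geq T\log(T/\delta)-O(T)$.

Let $\psi(s)=s-1+e^{-s}$ for $s\geq0$, and $\psi(s)=0$ for $s<0$. Since $\psi(s)\geq(s-1)_+$, on the same event
\begin{equation}\label{eq:Psi}
\Psi=\sum_{i\in{\cal H}_0}\psi(S_i)\geq T\log(T/\delta)-O(T).
\end{equation}
The function $\psi$ is $1$-Lipschitz. Moreover $\psi(s)=s+\chi(e^{-s})$, where $\chi$ is the concave function equal to $u-1$ for $u\leq1$ and to $\log u$ for $u\geq1$.

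Condition on ${\cal H}_0$ and reveal the samples one at a time. The running value of $\Psi$ starts at zero. A sample of a hole changes it by an amount with conditional mean at most $D$, by Jensen's inequality, and conditional variance at most $g^2\leq2D$. Other samples do not change it. Thus $\Psi$ is at most $D$ times the number of samples taken from holes, plus a martingale with second moment at most $2c$. The first round contributes $\epsilon b$ in expectation to the former quantity, and the later rounds contribute at most $c-b$. By the inequalities of Markov and Chebyshev,
\[
\Psi\leq c-b+\sqrt\epsilon\,c+c^{2/3}
\]
with probability tending to one. Since \eqref{eq:Psi} holds with probability bounded away from zero, (iii) follows.

\section{Proof of Theorems~\ref{thm:NA} and~\ref{thm:main}}\label{app:main}
For the lower bounds we set all $p_i=\gamma$ and fix a seed for which the error probability is at most $\delta$. Lemma~\ref{lem:N}(iii) gives $B_K\geq(1-o(1))N$. By passing to subsequences, it suffices to treat two cases.

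\emph{Case 1: $EN^{1/r}=o(C)$.} By Lemma~\ref{lem:elim},
\[
N_1m(x_1)\leq(1+O(\eta))N+\frac{N\Lambda+O(\eta)C}D.
\]
Hence $B_K\leq(1+O(\eta))(N+C/D)$ for every small $\eta$. Conversely, suppose that $B_KD\leq c=(1-\zeta)C$ along a subsequence, with $\zeta\in(0,1)$ fixed. Lemma~\ref{lem:lower}(iii) gives $c-b\geq T\log(T/\delta)-o(C)$. Along a further subsequence, either $N\Lambda=o(C)$ or $c=O(N\Lambda)$. In both cases $b\geq N\Lambda-o(C)$, in the second by Lemma~\ref{lem:lower}(i). Adding gives $c\geq(1-o(1))C$, a contradiction.

\emph{Case 2: $C=O(EN^{1/r})$.} We first check that $T=o(E)$. For $r=1$, $T$ is fixed and $\log N=O(E)$. For $r\geq2$, the bound $N\Lambda=O(E\sqrt N)$ gives $\sqrt N=o(E)$, and $TE\leq C$ gives $T=O(N^{1/r})=o(E)$.

Thus $N\doteq E/\epsilon$. With $\Pi=\Pi_r(\epsilon,E)$, the middle term of \eqref{eq:C} is asymptotic to $N\Pi$. Hence $C\asymp N\Pi$, $\Lambda=O(\Pi)$ and $\Pi\to\infty$. We also have $N\asymp(\Pi/\epsilon)^r$ and $E\epsilon^{r-2}\asymp\Pi^r/\epsilon$. As $\log N=o(\Pi^r/\epsilon)$, definition \eqref{eq:Lambda} gives $e^\Lambda\asymp\Pi^r/\epsilon$. Therefore
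\[
\Lambda=\log(1/\epsilon)+o(\Pi).
\]
Lemma~\ref{lem:lower}(ii), applied with $c=\max\{B_KD,N\}$, now gives $B_KD\geq(1-o(1))N(\Lambda+\Pi)$. Lemma~\ref{lem:elim} gives $B_K=O(N+C/D)$. Together with Case 1, this proves Theorem~\ref{thm:main}(a).

Under the hypothesis of Theorem~\ref{thm:main}(b), or of Theorem~\ref{thm:NA}, Case 2 forces $T=o(N^{1/r})$. Then $C\doteq N(\Lambda+\Pi)$, so the lower bound is $(1-o(1))C/D$. Lemma~\ref{lem:graded} with $a=\epsilon$ gives the upper bound $(1+o(1))(N+C/D)$.

\emph{Part (c).} Here $D\to\infty$, $G\doteq\Lambda$, and Case 1 applies. For small $\eta$, Lemma~\ref{lem:elim} gives $m(x_1)\leq\lceil\lambda\rceil$, so $B_K\leq(\lceil\lambda\rceil+O(\eta))N$. Conversely, a procedure with budget $\lceil\lambda\rceil N$ has $c=O(N\Lambda)$. Recall that $\phi_m(x)=0$ unless $m(D+1)>x$. By Lemma~\ref{lem:lower}(i), at least $(1-o(1))N$ channels receive more than $(1-\eta)\Lambda/(D+1)$ samples in the first round. For small $\eta$, each of them receives at least $\lceil\lambda\rceil$ samples.

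\section{Proof of Corollary~\ref{cor:power} and Theorem~\ref{thm:exp}}\label{app:cor}
If $B_K\leq Mn$ then $P_K(n)\leq\delta$, and otherwise $P_K(n)\geq\delta$. We evaluate $B_K$ by Theorems~\ref{thm:NA} and~\ref{thm:main}.

For the corollary, fix $\delta\in(0,1)$ and define $\nu$ by $P({\rm Poisson}(\nu)<T)=\delta$. Then $N\epsilon\to\nu$, $N=o(n)$, and $C\doteq N\log^{(r)}(1/\epsilon)$. Hence
\[
B_K/(Mn)=(1+o(1))\nu/\mu_n+o(1).
\]
Along a subsequence on which $\mu_n\to\mu\in[0,\infty]$, we eventually have $P_K(n)\leq\delta$ if $\nu<\mu$, and $P_K(n)\geq\delta$ if $\nu>\mu$. This proves the formula. The last assertion follows because $D$ increases with $\gamma$ and $D\doteq\gamma^2/2$ as $\gamma\to0$.

For the theorem, let $E$ be $1-\zeta$ or $1+\zeta$ times the asserted exponent, with $\zeta\in(0,1)$ fixed. Then $N\doteq E/\epsilon$. We show that the first choice is achievable with budget $Mn$ and the second is not.

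In (a), $r(1-\alpha)<1$ and $N=n^{1-(1-r(1-\alpha))/(r+1)+o(1)}$. Thus $N\Lambda$ and $ND$ are $o(n)$, and
\[
B_K\doteq\kappa_rE(E/\epsilon)^{1/r}/D=(1\pm\zeta)^{1+1/r}Mn.
\]

In (b) and (c), $r\geq K_\alpha+1$, $E=n^{\alpha+o(1)}$ and $E=O(n\epsilon)$. Hence $E\epsilon^{j-1}=O(1)$ for all $j\geq K_\alpha+1$. Taking $j=r$ shows that $EN^{1/r}=O(N)$, so $C\doteq N\Lambda$. Since $E\epsilon^{K_\alpha-1}=n^{\rho+o(1)}$, definition \eqref{eq:Lambda} gives $\Lambda_{K_\alpha+1}\doteq\rho\log n$, and then
\[
\Lambda\doteq\log^{(r-K_\alpha)}(n^\rho).
\]
For constant $\gamma$ we obtain $N=o(n)$ and $B_K\doteq E\Lambda/(\epsilon D)\doteq(1\pm\zeta)Mn$, which proves (b).

For $\gamma=n^\beta$ we have $D\doteq\beta\log n$. Provided that $\liminf n/N>1$, Theorem~\ref{thm:main} gives $B_K\doteq N$ if $K>K_\alpha$, and $B_K\doteq\lceil\rho/\beta\rceil N$ if $K=K_\alpha$. With the factor $1-\zeta$, the proviso holds and $B_K<Mn$. With the factor $1+\zeta$, either $N>n$ or the lower bound on $B_K$ exceeds $Mn$. This proves (c).

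\end{document}
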